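\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Whittle Indexability for AoI at Query:\\ A Short Proof by Value Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit the scheduling of status updates under the age of information at query (QAoI) metric. Each user has a truncated age, a channel with a fixed success probability, and a binary Markov query process whose transition probabilities are all positive. Liu and Chen showed that the single-user problem is Whittle indexable. They first derived a threshold structure and then verified the active time condition of Zhou and Lin, using coupling results of the same two authors. We give a self-contained proof that needs neither the condition nor the coupling. The difference between the values of two ages is a nonnegative function of the cost per delivered update, with slope between zero and one, and a single identity shows that value iteration preserves this property. The threshold structure and indexability follow together, for every discount factor and for the average cost, where optimal actions are defined by the Bellman equation. We also recover the ratio formula for the average-cost indices and show that its denominator never vanishes.
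\end{abstract}

\section{Introduction}

Monitoring systems need their information to be fresh, and the age of information (AoI) is the usual measure of freshness \cite{kaul}. In a pull-based system, the destination reads its information only when a query arrives. The age of information at query (QAoI) therefore counts the age at those instants alone \cite{chiariotti}. When many users share a few channels, minimizing the QAoI is a restless multi-armed bandit problem, for which Whittle's index policy \cite{whittle} offers a practical scheduler. This policy is defined only if each user's problem is \emph{indexable}: the set of states in which idling is optimal must grow with the cost of scheduling.

Indexability has been established for several AoI models without queries. Kadota et al.\ \cite{kadota} and Tripathi and Modiano \cite{tripathi} did so by solving the single-user problem explicitly. Ni\~no-Mora \cite{nino} treated independent packet arrivals and unreliable channels through partial conservation laws, evaluating threshold policies in closed form. Such formulas are much harder to obtain with Markovian queries, because each query state has its own threshold. Akbarzadeh and Mahajan \cite[Prop.~2]{akbarzadeh} proved indexability for discounted problems in which the active action restarts the state from a fixed distribution. That hypothesis generally fails here, since a transmission may be lost and does not restart the query process.

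Liu and Chen \cite{liu} settled the QAoI problem in several steps. They proved by value iteration that the discounted value is monotone in the age, and deduced that threshold policies are optimal. They then coupled two copies of the system under a threshold policy and invoked \cite[Lemmas 9, 10, Theorem 11]{zhou} to compare the numbers of transmissions. The active time (AT) condition of Zhou and Lin \cite[Theorem 3]{zhou} turned this comparison into indexability, and a vanishing discount gave the average-cost case. We know of no other proof for this model.

In this paper, we show that the first of these steps, carried out with a stronger induction hypothesis, already gives indexability. Our results hold in the setting of \cite{liu}: a finite age bound, a success probability in $(0,1]$, and query transition probabilities in $(0,1)$. The contributions are as follows.
\begin{itemize}
\item We identify a property of value differences that the Bellman operator preserves (Lemma~\ref{lem}). The induction step is the one identity \eqref{key}. It yields the threshold structure and indexability at once (Theorem~\ref{main}), without evaluating any policy or comparing sample paths.
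\item We pass to the average cost with no unichain assumption, so that error-free channels are covered (Proposition~\ref{avg}). We also show that each state has exactly one cost at which both actions are optimal (Corollary~\ref{strict}).
\item We derive the index formula of \cite[Theorem 3]{liu} directly from the Bellman equation, and show that its denominator is positive (Theorem~\ref{calc}).
\end{itemize}
The only outside results we use are textbook facts on finite Markov chains and Markov decision processes (MDPs) \cite{puterman}.

We note that following the scheduling cost through value iteration is a known technique. The closest use we know is by Pavamana and Singh \cite[Lemma 3]{pavamana}, who showed in this way that value differences are monotone in the cost for a caching problem with Markovian popularity. In addition, our slope bound plays the role of the AT inequality of \cite{zhou}, because the slope of a policy's cost is its active time. What we add is the two-sided bound for all pairs of ages and the identity that propagates it.

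\textbf{\textit{Notations:}} We write $x^+=\max\{x,0\}$, use $\mathbb{E}[\cdot]$ for expectation, and denote states by tuples $\langle\cdot,\cdot\rangle$.

\section{System Model and Problem Formulation}

\subsection{Network Model}
We use the model of \cite{liu}. In each slot $t$, a base station schedules at most $M$ of $N$ nodes, and $a_i(t)\in\{0,1\}$ indicates whether node $i$ is scheduled. A scheduled node sends a fresh update, which is delivered with probability $p_i\in(0,1]$, independently of everything else. The indicator $q_i(t)\in\{0,1\}$ of a query for node $i$ is an uncontrolled Markov chain with transition matrix
\[
\mathbf{P}_i=\begin{bmatrix}1-\lambda_i&\lambda_i\\ \gamma_i&1-\gamma_i\end{bmatrix},\qquad \lambda_i,\gamma_i\in(0,1).
\]
The chains of different nodes are independent.

\subsection{Information Freshness Metric}
The age $D_i(t)$ takes values in $\{1,\dots,D_m\}$, where $2\le D_m<\infty$. It becomes $1$ after a delivery, and otherwise moves from $D$ to $\bar D\triangleq\min\{D+1,D_m\}$. The QAoI of node $i$ is $D_i(t)q_i(t)$. The base station observes all ages and query states, and seeks to minimize the long-run expected average of $\sum_i D_i(t)q_i(t)$.

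\section{MDP Formulation and Relaxation}

\subsection{The Sub-MDP}
Whittle's relaxation replaces the scheduling constraint by a cost $C\in\mathbb{R}$ per transmission, which separates the nodes. We fix one node and drop its index. Its sub-MDP has states $s=\langle D,q\rangle\in\mathcal{S}\triangleq\{1,\dots,D_m\}\times\{0,1\}$ and one-slot cost $Dq+Ca$. We denote it by $\mathcal{M}_\beta$ when costs are discounted by $\beta\in(0,1)$, and by $\mathcal{M}_1$ under the average cost.

For $f:\mathcal{S}\to\mathbb{R}$, put $\mathbf{P}f(D,q)=\sum_{q'}\mathbf{P}_{qq'}f(D,q')$. For $\beta\in(0,1]$, the action costs and the Bellman operator are
\[
Q_f(D,q;a)=Dq+Ca+\beta\big[(1-pa)\,\mathbf{P}f(\bar D,q)+pa\,\mathbf{P}f(1,q)\big],\qquad
T_\beta f(s)=\min_{a}Q_f(s;a).
\]
Let $\kappa\triangleq C/p$ be the cost per delivered update, and define
\begin{equation}\label{g}
g_f(D,q)\triangleq\beta\big[\mathbf{P}f(\bar D,q)-\mathbf{P}f(1,q)\big],\qquad
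\varphi(x)\triangleq(1-p)x+p\min\{x,\kappa\}.
\end{equation}
Thus $g_f$ is the future cost saved by a delivery. Substitution gives
\begin{align}
Q_f(s;1)-Q_f(s;0)&=p\,[\kappa-g_f(s)],\label{gap}\\
T_\beta f(D,q)&=Dq+\beta\,\mathbf{P}f(1,q)+\varphi\big(g_f(D,q)\big).\label{T}
\end{align}

\subsection{Bellman Equations}
We recall two standard facts about finite MDPs \cite[Chs.~6 and 8]{puterman}. First, for $\beta<1$ the optimal cost $V_\beta$ is the unique fixed point of $T_\beta$ and equals $\lim_n T_\beta^n0$. A stationary policy is optimal from every state if and only if it always minimizes $Q_{V_\beta}(s;\cdot)$. Second, if a scalar $R$ and a function $V_1$ satisfy
\begin{equation}\label{acoe}
R+V_1=T_1V_1,\qquad V_1(1,0)=0,
\end{equation}
then $R$ is the minimum average cost, and every policy that always minimizes $Q_{V_1}(s;\cdot)$ attains it.

In both cases we call an action \emph{optimal} at $s$ if it minimizes $Q_{V_\beta}(s;\cdot)$, and we write $g_\beta$ for $g_{V_\beta}$. The next proposition links the two criteria at a fixed cost $C$.

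\begin{proposition}\label{avg}
For every $C\in\mathbb{R}$, equation \eqref{acoe} has exactly one solution, and
\[
V_1(s)=\lim_{\beta\uparrow1}\,[V_\beta(s)-V_\beta(1,0)].
\]
Moreover, $0<g_\beta(s)<D_m^2$ for all $s\in\mathcal{S}$ and $\beta\in(0,1]$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:avg}.
\end{proof}

\begin{remark}
It follows that any limit of discount-optimal policies as $\beta\uparrow1$, such as the policy $\pi^*$ of \cite{liu}, uses only optimal actions of $\mathcal{M}_1$. We avoid the unichain property stated in \cite[Prop.~1]{liu} because it fails for $p=1$. In that case, the policy that schedules only at age $1$ has one recurrent class at age $1$ and another at age $D_m$.
\end{remark}

Finally, suppose that a stationary policy $\pi$ has a single recurrent class, with stationary distribution $\mu$. Its average QAoI is $J^\pi=\sum_{D,q}\mu(D,q)Dq$, and its average active time is $A^\pi=\sum_s\mu(s)\pi(s)$. Averaging $Q_{V_1}(s;\pi(s))$ and \eqref{acoe} over $\mu$ and subtracting, we obtain
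\begin{equation}\label{regret}
J^\pi+CA^\pi-R=\sum_s\mu(s)\Big[Q_{V_1}(s;\pi(s))-\min_aQ_{V_1}(s;a)\Big].
\end{equation}

\section{Whittle Indexability}

In this section, we let the scheduling cost vary and prove the main theorem. We begin with the definition.

\begin{definition}\label{def}
For $\beta\in(0,1]$, the passive set $\mathcal{P}_\beta(C)$ consists of the states at which idling is optimal. The sub-MDP $\mathcal{M}_\beta$ is Whittle indexable if
\begin{enumerate}
\item[a)] $\mathcal{P}_\beta(C)=\emptyset$ for all sufficiently small $C$, and $\mathcal{P}_\beta(C)=\mathcal{S}$ for all sufficiently large $C$;
\item[b)] $\mathcal{P}_\beta(C)\subseteq\mathcal{P}_\beta(C')$ whenever $C\le C'$.
\end{enumerate}
The Whittle index of $s$ is then $W_\beta(s)=\inf\{C:s\in\mathcal{P}_\beta(C)\}$.
\end{definition}

By \eqref{gap},
\begin{equation}\label{passive}
\mathcal{P}_\beta(C)=\{s:\kappa-g_\beta(s)\ge0\}.
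\end{equation}
So we need to show that the saving $g_\beta(s)$ grows no faster than $\kappa$. To this end, let $\mathcal{L}$ be the class of functions $u:\mathbb{R}\to[0,\infty)$ such that
\[
0\le u(\kappa')-u(\kappa)\le\kappa'-\kappa\qquad\text{whenever }\kappa\le\kappa'.
\]
This class contains $0$. It is closed under convex combinations, addition of nonnegative constants, minima of two functions, and finite pointwise limits. It is also closed under $u\mapsto(\kappa-u)^+$, because the slopes of $\kappa-u$ lie in $[0,1]$ whenever those of $u$ do.

These are exactly the operations that appear in the identity
\begin{equation}\label{key}
\varphi(x)-\varphi(y)=(1-p)(x-y)+p\min\{x-y,\,(\kappa-y)^+\},\qquad x\ge y.
\end{equation}
To check it, note that $\min\{x,\kappa\}-\min\{y,\kappa\}$ equals $0$ if $\kappa\le y$, and $\min\{x-y,\kappa-y\}$ otherwise. The identity leads to the following lemma.

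\begin{lemma}\label{lem}
For all $\beta\in(0,1]$, $q\in\{0,1\}$, and ages $D\ge E$, the function $\kappa\mapsto V_\beta(D,q)-V_\beta(E,q)$ belongs to $\mathcal{L}$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lem}.
\end{proof}

The nonnegativity in Lemma~\ref{lem} gives thresholds, and the upper bound on the slope gives indexability.

\begin{theorem}\label{main}
Let $\lambda,\gamma\in(0,1)$, $p\in(0,1]$, $2\le D_m<\infty$, and $\beta\in(0,1]$. Then $\mathcal{M}_\beta$ is Whittle indexable. Furthermore, for every $C\in\mathbb{R}$ there are thresholds $H_0^*(C),H_1^*(C)\in\{1,\dots,D_m+1\}$ such that
\[
\mathcal{P}_\beta(C)=\{\langle D,q\rangle:D<H_q^*(C)\}.
\]
The two thresholds are equal if $\lambda+\gamma=1$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Theorem~\ref{main} contains the discounted and average-cost indexability results of \cite[Sec.~IV]{liu}, together with Theorem 1 and Corollary 1 there. The following refinement is not needed for it, but shows that the handling of ties is immaterial.

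\begin{corollary}\label{strict}
Under the assumptions of Theorem~\ref{main}, $\kappa-g_\beta(s)$ is continuous and strictly increasing in $\kappa$. Hence scheduling is optimal at $s$ if and only if $C\le W_\beta(s)$, and idling is optimal if and only if $C\ge W_\beta(s)$. In addition, $0<W_\beta(s)<pD_m^2$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:strict}.
\end{proof}

\begin{remark}
One might instead call a state passive whenever some stationary deterministic policy $\pi$ with minimum average cost idles there. For $p<1$ this gives the same set $\mathcal{P}_1(C)$. Indeed, both states of age $D_m$ are then reachable from every state, so by \eqref{regret} the policy $\pi$ uses optimal actions on its unique recurrent class. If $\pi$ schedules in a state of age $D_m$, this class is all of $\mathcal{S}$. Otherwise idling is optimal at both states of age $D_m$, and $\mathcal{P}_1(C)=\mathcal{S}$ by Theorem~\ref{main}. For $p=1$ and $D_m\ge3$ this alternative is unsuitable. The policy that idles only at age $2$ has minimum average cost for every $C<0$, so property a) would fail.
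\end{remark}

\section{Calculation of the Whittle Index}

In this section, we recover the formula on which the index algorithm of \cite{liu} is built. There it is obtained as a limit of the discounted result \cite[Theorem 2]{akbarzadeh}. Here it follows from \eqref{regret}.

For $H_0,H_1\in\{1,\dots,D_m+1\}$, let $\pi(H_0;H_1)$ be the policy that schedules at $\langle D,q\rangle$ exactly when $D\ge H_q$. Each such policy has a single recurrent class. If $H_q\le D_m$ for some $q$, a long enough run of query state $q$ forces a transmission, so both states of age $1$ are reachable from every state. Otherwise the policy never schedules, and both states of age $D_m$ are reachable from every state.

Let $C_1<\dots<C_{N_W}$ be the distinct values of $W_1$, and put $C_0=0$. By Corollary~\ref{strict}, $C_0<C_1$. As in \cite{liu}, define
\[
\mathcal{R}_w=\{s:W_1(s)\le C_w\},\qquad
\Gamma_{w+1}=\mathcal{R}_{w+1}\setminus\mathcal{R}_w,\qquad
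\zeta[\pi',\pi]=\frac{J^{\pi'}-J^{\pi}}{A^{\pi}-A^{\pi'}}.
\]
Let $\pi_w$ be the policy that idles exactly on $\mathcal{R}_w$.

\begin{theorem}\label{calc}
Consider $\mathcal{M}_1$ under the assumptions of Theorem~\ref{main}, and let $0\le w<N_W$.
\begin{enumerate}
\item There are thresholds $H_q\le\hat H_q\le D_m+1$ with $\pi_w=\pi(H_0;H_1)$ and $\pi_{w+1}=\pi(\hat H_0;\hat H_1)$. The states with index $C_{w+1}$ form the nonempty set
\[
\Gamma_{w+1}=\{\langle D,q\rangle:H_q\le D<\hat H_q\}.
\]
\item Let $\pi'=\pi(H_0';H_1')\ne\pi_w$, where $H_q'\ge H_q$ for both $q$. Then $A^{\pi'}<A^{\pi_w}$ and
\[
\zeta[\pi',\pi_w]\ge C_{w+1},
\]
with equality whenever $H_q'\le\hat H_q$ for both $q$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:calc}.
\end{proof}

In particular, $C_{w+1}$ is the minimum of at most two ratios, each obtained by raising one threshold of $\pi_w$ by one. The equality case with a single threshold raised is the formula of \cite[Theorem 3]{liu}. That theorem lists the ages in $\Gamma_{w+1}$ as $H_q+1,\dots,\hat H_q$ and bounds $\hat H_q$ by $D_m$. Under the convention of scheduling when $D\ge H_q$, these ranges are off by one, and part 1 gives the corrected ones.

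\section{Conclusion}
In this paper, we gave a short proof that the truncated QAoI sub-MDP with binary Markovian queries is Whittle indexable, under both the discounted and the average cost. Value iteration keeps the value difference between any two ages nonnegative, with slope in $[0,1]$ as a function of the cost per delivery. This one property replaces the separate monotonicity lemma, coupling argument, and AT condition of the earlier proof. It also leads to the uniqueness of the indifference cost and to the formula for the indices.

\appendices

\section{Proof of Proposition \ref{avg}}\label{app:avg}

This is the usual vanishing-discount argument, followed by a maximum principle.

\emph{Bounds.} Let $f$ be $V_\beta$ with $\beta<1$, or any solution of \eqref{acoe} with $\beta=1$. For $D\ge E$, \eqref{T} gives
\begin{equation}\label{diff}
f(D,q)-f(E,q)=(D-E)q+\varphi\big(g_f(D,q)\big)-\varphi\big(g_f(E,q)\big).
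\end{equation}
The two arguments of $\varphi$ differ by $\beta[\mathbf{P}f(\bar D,q)-\mathbf{P}f(\bar E,q)]$, and $\varphi$ is nondecreasing and $1$-Lipschitz. Downward induction on $E$, starting from the trivial case $E=D_m$, therefore gives
\[
(D-E)q\le f(D,q)-f(E,q)\le D_m(D_m-E).
\]
Hence $g_f$ is nondecreasing in the age. Since $\bar D\ge2$ and $\mathbf{P}_{q1}>0$, we also get $0<g_f<D_m^2$.

\emph{Existence.} For $\beta<1$, let $\delta=V_\beta(1,1)-V_\beta(1,0)$. By \eqref{T},
\[
\delta=1+\beta(1-\lambda-\gamma)\delta+\varphi\big(g_\beta(1,1)\big)-\varphi\big(g_\beta(1,0)\big),
\]
so $|\delta|\le(1+D_m^2)/(1-|1-\lambda-\gamma|)$. Thus $h_\beta=V_\beta-V_\beta(1,0)$ is bounded uniformly in $\beta$. The function $T_\beta h_\beta-h_\beta$ is constant on $\mathcal{S}$, so every limit point of $h_\beta$ as $\beta\uparrow1$ solves \eqref{acoe} for some $R$. Convergence will follow from uniqueness.

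\emph{Uniqueness.} Let $(R,h)$ and $(R',h')$ be solutions, and put $u=h'-h$. If $s$ minimizes $u$ and $a$ minimizes $Q_{h'}(s;\cdot)$, then, with $s'$ denoting the next state,
\[
R'-R+u(s)\ \ge\ Q_{h'}(s;a)-Q_h(s;a)\ =\ \mathbb{E}[u(s')\mid s,a]\ \ge\ u(s).
\]
So $R'\ge R$. By symmetry $R'=R$, and both inequalities are equalities.

Call an action \emph{common} at $s$ if it minimizes both $Q_h(s;\cdot)$ and $Q_{h'}(s;\cdot)$. The equalities show that every minimizer of $u$ has a common action, and that every common action at a minimizer leads only to minimizers. By symmetry, the same holds for maximizers. It now suffices to find one state that is both a minimizer and a maximizer.

If scheduling is nowhere common, repeated idling leads from any extremum to $\langle D_m,0\rangle$ with positive probability, so this is such a state. Suppose instead that scheduling is common at some $\langle D,q\rangle$. By \eqref{gap} and the monotonicity of $g_h$ and $g_{h'}$, it is common at $\langle D_m,q\rangle$. From any extremum, follow common actions along a run of query state $q$. At the latest on reaching $\langle D_m,q\rangle$, we meet a state where scheduling is common, and from there $\langle1,0\rangle$ is a possible successor. So $\langle1,0\rangle$ is such a state. In both cases $u$ is constant, and $u(1,0)=0$ gives $h'=h$.

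\section{Proof of Lemma \ref{lem}}\label{app:lem}

Let $f$ be a function on $\mathcal{S}$ that depends on $\kappa$. Call $f$ \emph{regular} if $f(D,q)-f(E,q)\in\mathcal{L}$ for all $q$ and all $D\ge E$. The zero function is regular.

Suppose that $f$ is regular. Fix $q$ and $D\ge E$, and put $x=g_f(D,q)$ and $y=g_f(E,q)$. Since $\bar D\ge\bar E\ge1$, both
\[
y=\beta\big[\mathbf{P}f(\bar E,q)-\mathbf{P}f(1,q)\big]\qquad\text{and}\qquad
x-y=\beta\big[\mathbf{P}f(\bar D,q)-\mathbf{P}f(\bar E,q)\big]
\]
belong to $\mathcal{L}$. In particular $x\ge y$, so \eqref{T} and \eqref{key} give
\[
T_\beta f(D,q)-T_\beta f(E,q)=(D-E)q+(1-p)(x-y)+p\min\{x-y,\,(\kappa-y)^+\}.
\]
The right-hand side belongs to $\mathcal{L}$ by the closure properties, so $T_\beta f$ is regular.

Regularity is preserved by pointwise limits. Hence $V_\beta=\lim_nT_\beta^n0$ is regular for $\beta<1$, and $V_1$ is regular by Proposition~\ref{avg}.

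\section{Proof of Theorem \ref{main}}\label{app:main}

We read each claim from \eqref{passive}. By Lemma~\ref{lem} and \eqref{g}, we have $g_\beta(s)\in\mathcal{L}$. Thus $\kappa-g_\beta(s)$ is nondecreasing in $\kappa$, which gives property b). Since $0<g_\beta<D_m^2$, the passive set is empty for $C\le0$ and equals $\mathcal{S}$ for $C\ge pD_m^2$, which gives property a).

Lemma~\ref{lem} also shows that $g_\beta(D,q)$ is nondecreasing in $D$, which gives the thresholds. If $\lambda+\gamma=1$, the two rows of $\mathbf{P}$ are equal, so $g_\beta(D,0)=g_\beta(D,1)$ and the thresholds agree.

\section{Proof of Corollary \ref{strict}}\label{app:strict}

Let $\Delta$ denote the difference quotient between two fixed distinct values of $\kappa$. We show that $\Delta g_\beta(s)<1$. For $\beta<1$ this holds because $g_\beta(s)/\beta\in\mathcal{L}$.

For $\beta=1$, put $z(s)=\varphi(g_1(s))$. Since $g_1(s)\in\mathcal{L}$, the function $z(s)$ is $1$-Lipschitz in $\kappa$, and $z(s)-g_1(s)=p\min\{0,\kappa-g_1(s)\}$ is nondecreasing. Therefore $0\le\Delta g_1\le\Delta z\le1$. By \eqref{g} and \eqref{diff},
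\[
\Delta g_1(D,q)=\sum_{q'}\mathbf{P}_{qq'}\big[\Delta z(\bar D,q')-\Delta z(1,q')\big].
\]
Suppose that $\Delta g_1(s)=1$ for some $s$. All entries of $\mathbf{P}$ are positive, so $\Delta z(1,0)=\Delta z(1,1)=0$. Every state then satisfies
\[
\Delta z(D,q)\ge\Delta g_1(D,q)=\sum_{q'}\mathbf{P}_{qq'}\,\Delta z(\bar D,q').
\]
Thus, if $\Delta z$ vanishes at age $D$, it vanishes at age $\bar D$. By induction $\Delta z\equiv0$, and so $\Delta g_1\equiv0$, a contradiction.

Hence $\kappa-g_\beta(s)$ is continuous and strictly increasing. By Proposition~\ref{avg}, it has its unique zero in $(0,D_m^2)$. By \eqref{passive} this zero is $W_\beta(s)/p$, and \eqref{gap} gives the optimal actions.

\section{Proof of Theorem \ref{calc}}\label{app:calc}

Corollary~\ref{strict} gives $\mathcal{R}_w=\mathcal{P}_1(C_w)$ for every $w$, so part 1 follows from Theorem~\ref{main}.

For part 2, let $\mu$ be the stationary distribution of $\pi'$, and let $\mathcal{X}=\{\langle D,q\rangle:H_q\le D<H_q'\}$ be the set on which $\pi'$ and $\pi_w$ differ. We first check that $\mu(\mathcal{X})>0$. Choose $q$ with $H_q<H_q'$. If $\pi'$ schedules somewhere, then $\langle1,q\rangle$ is recurrent, and idling through a run of query state $q$ leads from it to $\langle H_q,q\rangle\in\mathcal{X}$. If $\pi'$ never schedules, then $\langle D_m,q\rangle\in\mathcal{X}$ is recurrent.

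Now let $C\in[C_w,C_{w+1}]$. By Corollary~\ref{strict}, $\pi_w$ uses only optimal actions. Applying \eqref{regret} to $\pi'$ and to $\pi_w$, subtracting, and using \eqref{gap}, we obtain
\[
J^{\pi'}-J^{\pi_w}-C\big(A^{\pi_w}-A^{\pi'}\big)=p\sum_{s\in\mathcal{X}}\mu(s)\,[g_1(s)-\kappa].
\]
The right-hand side is strictly decreasing in $C$ by Corollary~\ref{strict}, so $A^{\pi_w}>A^{\pi'}$. At $C=C_{w+1}$ each of its terms is nonnegative, which gives $\zeta[\pi',\pi_w]\ge C_{w+1}$. If $H_q'\le\hat H_q$ for both $q$, then $\mathcal{X}\subseteq\Gamma_{w+1}$. Each term then vanishes at $C=C_{w+1}$, and equality holds.

\end{document}
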